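# How Many Latent Codes Does GAP-net Need with Its Exact Projection Step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** GAP-net reconstructs $B$ frames from one coded snapshot by alternating a projection onto the measurement constraint with a denoiser. Its convergence theorem models the denoiser as a projection onto the range of a generator, but the proof lengthens the data step by a factor $B$. With the exact step, global convergence can fail. We study how much the generator must be enlarged to restore it, for noiseless measurements, masks that are independent across pixels, and one denoiser shared by all stages.

Suppose the mean projector of the masks is nondegenerate and known within a factor $\kappa$. For any bounded codebook and accuracy $\tau$, we construct a set of linear combinations of $O(\kappa\log^2(B/\tau))$ codewords. Given enough pixels, GAP-net with this set converges linearly, from every initialization, to an error of the order of $\tau$ plus the code distortion.

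Conversely, for large $\kappa\le B/\log^2B$, there are codebooks for which any bounded generator with such a guarantee needs $\Omega(\kappa)$ times their description length. For Gaussian masks, a factor $\Omega(\log B)$ can still be necessary. The construction is an existence result and does not supply an efficient denoiser.

**Index Terms:** Snapshot compressive imaging, generalized alternating projection, generative priors, overparameterization, lower bounds.

## I. Introduction

A snapshot compressive imaging (SCI) camera multiplies $B$ frames by different masks and records their sum on an $n$-pixel detector. A decoder then uses a model of the scene to separate the frames. GAP-net, proposed by Meng, Jalali and Yuan [1], is one such decoder. Each stage projects the current estimate onto the signals consistent with the snapshot and passes the result through a trained network.

The analysis in [1] treats the network as a nearest-point projection onto the range of a generator. It proves an error recursion for Gaussian masks. However, the proof begins by multiplying the data correction by $B$. The projector does not change when the masks are rescaled, so this factor gives a different algorithm. For the exact step, even a two-point signal class has a spurious fixed point (Section III).

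This example does not end the matter, because the range of a denoiser may be larger than the signal class. Extra points can give the iteration a route from a wrong signal to the right one. We ask how many extra points are needed. The answer depends on another property emphasized in [1], the use of one denoiser with different masks.

### A. Related work

Jalali and Yuan [2] analyze compression-based GAP with the same factor $B$, and report that factors 1 or 2 work better in their experiments. Zhao and Jalali [3] study projected gradient descent with binary masks and a long step. A global convergence proof for plug-and-play GAP with the exact step appeared in [4], but a footnote of [1] reports that it is invalid. For general compressed sensing with a generative prior, the projected gradient analysis of Shah and Hegde [5] requires a small restricted condition number and a step matched to it.

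The closest results concern enlarged sparse models. At condition number $\kappa$, iterative hard thresholding succeeds when the sparsity is relaxed by a factor $O(\kappa^2)$ [6]. Liu and Barber [7] show that a factor of order $\kappa$ is necessary and sufficient among thresholding operators with sparse outputs. Axiotis and Sviridenko [8] attain $O(\kappa)$ by adaptive regularization, and note that their analysis does not automatically extend to general sets of atoms.

In these theorems, shortening the step by a factor $B$ has the same cost as multiplying $\kappa$ by $B$. Our construction applies to arbitrary codebooks and pays only a polylogarithmic factor for the short step. Our lower bound does not assume that the enlarged model is sparse. Combining several latent codes was proposed empirically in [9].

Two ideas in our proofs come from earlier work. The construction adapts merge-and-halve summaries [10], [11] and the practice of spreading an expensive update over many steps [12]. The lower bound follows [7] in choosing a quadratic loss for which a given point is stationary.

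### B. Contributions of this work

All results concern noiseless measurements, masks independent across pixels, and a shared nearest-point denoiser.

- For any bounded codebook, $O(\kappa\log^2(B/\tau))$ codes give global linear convergence with the exact step, down to the code distortion plus $\tau$, up to constants. Here $\kappa$ is the uncertainty in a nondegenerate mean projector, and $n$ must be large enough. One may take $\kappa=1$ for Gaussian masks or for fair on/off masks.
- For large $\kappa\le B/\log^2B$, a description length $\Omega(\kappa)$ times that of the codebook is necessary in the worst case. The hard masks are real-valued, with pixel-dependent laws.
- For Gaussian masks and constant accuracy, a factor $\Omega(\log B)$ in description length is necessary in the worst case.

## II. Forward Model

Write $a_i\in\mathbb R^B$ for the values of a signal $a\in\mathbb R^{nB}$ at pixel $i$. We use the normalized inner products
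$$\langle a_i,b_i\rangle=\frac1B a_i^\top b_i,\qquad \langle a,b\rangle=\frac1n\sum_{i=1}^n\langle a_i,b_i\rangle,$$
and write $|\cdot|$ for both norms. The largest absolute entry is $|a|_\infty$. Logarithms are to base 2, and $c,C$ denote positive absolute constants.

The measurement is $y=Hx$. Let $u_i$ be the mask vector at pixel $i$, scaled so that $u_i^\top u_i=1$, with $u_i=0$ for a fully closed pixel. The orthogonal projector $P$ onto the row space of $H$ is block diagonal, with blocks $u_iu_i^\top$. Define
$$\langle a,b\rangle_H=B\langle Pa,b\rangle=\frac1n\sum_i(u_i^\top a_i)(u_i^\top b_i),$$
and
$$M=B\,\mathbb EP,\qquad \langle a,b\rangle_M=\langle Ma,b\rangle .$$

The vectors $u_i$ are independent. Let $\Lambda\ge1$ satisfy $\|u_i^\top a\|_{\psi_2}^2\le\Lambda|a|^2$ for all $i$ and all $a\in\mathbb R^B$. The value $\Lambda=2B$ is always valid.

For a symmetric matrix $\frac12I\preceq M_0\preceq BI$, let $\mathcal M(M_0,\kappa)$ be the family of mask laws with independent pixels and
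$$M_0\preceq M\preceq\kappa M_0 .$$

Gaussian masks have $M=I$ and $\Lambda=O(1)$. For fair on/off masks and $B\ge2$, the eigenvalues of $M$ are $B/2$ and $B(\frac12-2^{-B})/(B-1)\ge\frac12$. In both cases a designer who knows the law can take $M_0=M$ and $\kappa=1$.

## III. GAP-net for SCI

Let $S\subset\mathbb R^{nB}$ be the nonempty compact range of the denoiser. A stage with the exact step is
$$x^{(t+1)}=v^{(t)}+P(x-v^{(t)}),\qquad v^{(t+1)}\in\arg\min_{w\in S}|w-x^{(t+1)}|. \tag{1}$$
The first update depends on $x$ only through $y$. Ties may be broken arbitrarily.

We describe the signal class by a codebook $\mathcal C\subset[-1,1]^{nB}$ with at most $2^r$ words, where $r\ge1$. This includes the setting of [1]. Suppose that a generator $g$ with values in $[-1,1]^{nB}$ and latent vectors in $[-1,1]^\eta$ covers the class with distortion $\delta$, and is $L_g$-Lipschitz from $\ell_\infty$ to $|\cdot|$. Quantizing its input gives distortion $2\delta$ with $r=O(\eta\log(2+L_g/\delta))$. A combination $\sum_{j\le k}a_jg(f_j)$ then uses $k$ latent codes.

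The choice $S=\mathcal C$ can fail. Take Gaussian masks, $B\ge3$, $\mathcal C=\{\pm\mathbf 1\}$ and $x=\mathbf 1$. From $v^{(t)}=-\mathbf 1$ we get
$$\langle x^{(t+1)},\mathbf 1\rangle=-1+2|P\mathbf 1|^2 .$$
Since $\mathbb E|P\mathbf 1|^2=1/B$, Hoeffding's inequality shows that $-\mathbf 1$ is a fixed point with probability at least $1-e^{-n/18}$.

## IV. Theoretical Analysis

### A. Global convergence

Let $F(v)=\|x-v\|_H^2$ denote the data residual.

**Theorem 1.** *Let $B\ge2$, $\frac12I\preceq M_0\preceq BI$, $1\le\kappa\le2B$, $0<\tau\le1$ and $L=\log(B/\tau)$. For every codebook $\mathcal C$ there is a compact set $S\supset\mathcal C$, depending only on $(\mathcal C,M_0,\kappa,\tau)$, with the following properties.*

*Every $v\in S$ is a linear combination of at most $k\le C\kappa L^2$ codewords, and $|v|_\infty\le C\sqrt\kappa L$.*

*Fix a law in $\mathcal M(M_0,\kappa)$ and a signal $x\in[-1,1]^{nB}$. Put $\delta=\min_{q\in\mathcal C}\|x-q\|_M$, and suppose that*
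$$n\ge C\Lambda^2\kappa^3L^4\,r/\tau^2 .$$
*With probability at least $1-e^{-r}$, for every initialization and every $t\ge1$,*
$$F(v^{(t+1)})\le\max\Big\{\Big(1-\frac1{800B}\Big)F(v^{(t)}),\ C(\delta+\tau)^2\Big\}. \tag{2}$$
*On the same event, $|v^{(t)}-x|\le C(\delta+\tau)$ for all $t\ge CBL$.*

For Gaussian masks and $\tau=\delta$, the error is $O(\delta)$ once $n\gtrsim r\delta^{-2}\log^4(B/\delta)$. The theorem of [1] gives error $O(B\delta)$ once $n\gtrsim B^2r\delta^{-4}$, using the longer step and fewer stages.

### B. Lower bounds

Let $R(S,\varepsilon)$ be the logarithm of the size of a smallest $\varepsilon$-net of $S$ in $|\cdot|$, with centers in $S$. This is the description length of $S$ at precision $\varepsilon$.

Let $S\subset[-A,A]^{nB}$, where $A\ge1$. We say that (1) **stalls at $v$** if, with probability at least $1-e^{-r}$, the iteration started at $v^{(0)}=v$ satisfies
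$$|v^{(t)}-v|\le2\cdot4^t\sqrt{A\varepsilon}\qquad\text{for all }t. \tag{3}$$
For any fixed number of stages, the right side tends to zero with $\varepsilon$.

**Theorem 2.** *Let $7000\le\kappa\le B$, let $r\ge4B$ be an integer, and suppose that*
$$\sqrt\kappa\,e^{-B/(4\kappa)}\le\delta\le1,\qquad 0<\varepsilon\le\delta/\kappa,\qquad n\ge CA^2\kappa r/\varepsilon^2 .$$
*There is a codebook $\mathcal C\subset\{\pm1\}^{nB}$ with at most $2^r$ words that has the following property. For every nonempty compact $S\subset[-A,A]^{nB}$ with*
$$R(S,\varepsilon)\le c\kappa r,$$
*there are a law in $\mathcal M(\frac12I,\kappa)$, a signal $x\in[-1,1]^{nB}$ with $\min_{q\in\mathcal C}|x-q|\le\delta$, and a point $v\in S$ such that $|v-x|\ge3/4$ and (1) stalls at $v$.*

To compare the two theorems, let $\kappa\le B/\log^2B$. Then $\delta$ can be smaller than any fixed power of $1/B$, and so can the distortion in the $M$-norm, which is at most $\sqrt\kappa\delta$. Given a depth $K$, choose $\varepsilon\le\min\{\delta/\kappa,\,16^{-K}/(64A)\}$. The error after $K$ stages is then at least $1/2$. Thus even an error bound of $\operatorname{poly}(B)\,\delta$ fails.

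Any subset of $[-A,A]^{nB}$ made of $k$-term combinations of codewords satisfies
$$R(S,\varepsilon)\le k\big(r+\log(3A/\varepsilon)\big).$$
For $r\ge\log(3A/\varepsilon)$, Theorem 2 therefore forces $k\ge c\kappa/2$. In this range, Theorem 1 is optimal within a factor $O(L^2)$, both in the number of codes and in description length.

Some growth in description length is needed even when the mask law is known.

**Theorem 3.** *Let the masks be Gaussian and $B\ge C$. Divide the pixels into $r$ equal groups. Let $\mathcal Q\subset[-1,1]^{nB}$ consist of the signals that take one value on each group, common to all frames. Suppose that $0<\varepsilon\le1/B$ and $n\ge CA^2r\log B/\varepsilon^2$.*

*For every nonempty compact $S\subset[-A,A]^{nB}$ with $R(S,\varepsilon)\le cr\log B$, there are $x\in\mathcal Q$ and $v\in S$ such that $|v-x|\ge1/3$ and (1) stalls at $v$.*

At any fixed distortion, $\mathcal Q$ has a codebook of $O(r)$ bits. Theorem 3 thus gives a factor $\Omega(\log B)$ in description length. It does not give that factor in latent dimension.

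## V. Proof of the Main Results

For Theorem 1, we construct a walk that can always take a short step toward any codeword while storing only a few codewords. The set $S$ consists of all positions it can reach. GAP-net need not follow this walk: the walk only supplies a competitor in the minimization in (1).

In Sections V-A to V-C, $\|\cdot\|$ is the Hilbert norm given by $\|a\|^2=\langle M_0a,a\rangle$.

### A. Maintaining a sum with few terms

**Lemma 1.** *Let $\vartheta,\beta\in(0,\frac12]$ and $Y,\Gamma,W>0$. Put*
$$J=\lceil\log(\beta^{-1}\ln(2/\vartheta))\rceil,\qquad m=\lceil4J/\vartheta^2\rceil .$$
*Suppose that pairs $(\beta_t,z_t)$ arrive one at a time, with*
$$\beta\le\beta_t\le1,\qquad \|z_t\|\le Y,\qquad |z_t|_\infty\le\min\{\Gamma,W\beta_t\}.$$
*There is a deterministic online rule producing $w_0=0,w_1,\dots$, each a linear combination of at most $4m(J+1)$ inputs, such that*
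$$w_t=(1-\beta_t)w_{t-1}+z_t+f_t,$$
*where*
$$\|f_t\|\le\vartheta Y,\qquad |f_t|_\infty\le(J+1)\Gamma,\qquad |w_t|_\infty\le(J+2)W .$$

*Proof.* By rescaling the Hilbert norm, assume $Y=1$. Each level $j=0,\dots,J$ stores a list $\mathcal B_j$, a correction $e_j$ and a counter $\nu_j$. The output is
$$w=\sum_{j=0}^J\Big(\frac{2^j}m\sum_{z\in\mathcal B_j}z+\nu_je_j\Big). \tag{4}$$
Initially each list holds $m$ zero vectors, $e_j=0$ and $\nu_j=2^{j+1}$. At time $t$, do the following.

1. Multiply all listed vectors and corrections by $1-\beta_t$.
2. Decrease every counter by one.
3. Visit the levels with $\nu_j=0$ in decreasing order. If $j=J$, let $e_J$ be the mean of $\mathcal B_J$. If $j<J$, split $\mathcal B_j$ into halves $\mathcal K,\mathcal D$ as specified below, append $\mathcal K$ to $\mathcal B_{j+1}$, and set
$$e_j=\frac1{2m}\Big(\sum_{z\in\mathcal D}z-\sum_{z\in\mathcal K}z\Big).$$
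In both cases, empty $\mathcal B_j$ and reset $\nu_j=2^{j+1}$.
4. Append $m$ copies of $z_t$ to $\mathcal B_0$.

Level $j$ receives $m$ vectors at every multiple of $2^j$. At multiples of $2^{j+1}$ it is emptied just before receiving them. It therefore holds exactly $2m$ vectors when it is visited. Step 3 does not change (4). Hence $f_t=-\sum_je_j$, with the corrections evaluated after Step 1.

Write $\bar e_j=\sum_{i\ge j}e_i$. To split $\mathcal B_j$, sort its vectors by their $M_0$-inner product with $\bar e_{j+1}$ and pair consecutive ones. Let $\Delta_1,\dots,\Delta_m$ be the differences within the pairs. Choose signs successively so that each $\pm\Delta_i$ has a nonpositive inner product with the preceding partial sum. This gives
$$\Big\|\sum_i\pm\Delta_i\Big\|^2\le4m .$$
The signs assign one vector of each pair to each half. Let $\mathcal K$ be the half with the smaller value of $\sum|z|_\infty$.

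We claim that at the end of every time step,
$$\|\bar e_j\|^2\le\frac{\vartheta^2}4+\frac{3(J-j)}m\le\vartheta^2 . \tag{5}$$
When level $J$ is visited, its vectors have undergone Step 1 at least $2^J$ times. Thus $\|e_J\|\le e^{-\beta2^J}\le\vartheta/2$.

When level $j<J$ is visited, the higher levels are already up to date, and $\|e_j\|^2\le1/m$. Because of the sorting, the absolute inner products of the $\Delta_i$ with $\bar e_{j+1}$ sum to at most $2\|\bar e_{j+1}\|\le2$. The inner product of $e_j$ with $\bar e_{j+1}$ is therefore at most $1/m$, and
$$\|\bar e_j\|^2\le\|\bar e_{j+1}\|^2+3/m .$$
Whenever a level is visited, all lower levels are visited after it. Step 1 only shrinks the $\bar e_j$. This proves (5), and hence the bound on $\|f_t\|$. The bound on $|f_t|_\infty$ follows from $|e_j|_\infty\le\Gamma$.

Finally, consider $\sum_j(2^j/m)\sum_{z\in\mathcal B_j}|z|_\infty$. Step 1 multiplies it by $1-\beta_t$, Step 3 does not increase it, and Step 4 adds at most $W\beta_t$. It therefore never exceeds $W$. In particular, $\nu_j|e_j|_\infty\le W$ when $e_j$ is created, and this product does not increase afterwards. So $|w_t|_\infty\le(J+2)W$. Each list and each correction involves at most $2m$ inputs. ∎

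### B. Construction of the enlarged set

Set
$$\theta=\frac1{48\sqrt\kappa},\qquad s_0=\frac1{400B},\qquad \omega=\frac\tau{\sqrt\kappa},\qquad \ell=s_0\omega,\qquad D=2\sqrt B .$$
Then $s_0\le\theta/8$, and $\mathcal C$ has diameter at most $D$.

**Lemma 2.** *There is a compact set $S\supset\mathcal C$ such that:*

*(i) Every $v\in S$ is a linear combination of at most $C\kappa L^2$ codewords, satisfies $|v|_\infty\le CL/\theta$, and is within distance $2D$ of every codeword.*

*(ii) If $v\in S$, $q\in\mathcal C$ and $E=\|q-v\|>2\omega$, then $v+sd\in S$ for some $s\in[s_0,2s_0]$ and some $d$ with*
$$\|d-(q-v)\|\le6\theta E,\qquad |d|_\infty\le\frac{CLE}{\theta\omega}.$$

*Proof.* The position of the walk is $v_t=c_t+w_t$, where $c_t$ is an anchor and $w_t$ is produced by Lemma 1. The initial anchor $c_0$ is any codeword.

Time is divided into phases. At the start of a phase, the anchor is a codeword $c^-$. Let $c^+$ be a codeword nearest to the current position $v$, and put
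$$\rho=\max\{\|v-c^+\|,\omega\},\qquad T=\lceil\rho/(8\ell)\rceil .$$
The phase lasts $T$ steps, during which the anchor moves at constant speed from $c^-$ to $c^+$.

At step $t$, any target $q_t\in\mathcal C$ with $\|q_t-v_{t-1}\|\ge\omega$ is allowed. Define
$$a_t=\frac\ell{\|q_t-v_{t-1}\|},\qquad b_t=\frac{\theta\ell}\rho,$$
and give Lemma 1 the input
$$\beta_t=a_t+b_t,\qquad z_t=a_t(q_t-c_{t-1})+c_{t-1}-c_t .$$
Its parameters are $Y=41\ell$, $\vartheta=\theta/41$, $\beta=\ell/(2D)$, $\Gamma=20\ell/\omega$ and $W=20/\theta$. Substitution gives
$$v_t-v_{t-1}=a_t(q_t-v_{t-1})+b_t(c_{t-1}-v_{t-1})+f_t . \tag{6}$$

We prove by induction that the inputs satisfy the hypotheses of Lemma 1, that each step has length at most $2\ell$, and that $\operatorname{dist}(v_t,\operatorname{conv}\mathcal C)\le D$. Assume this before time $t$.

Within a phase, the position moves by at most $2\ell T\le\rho/2$. The 1-Lipschitz function $\max\{\operatorname{dist}(\cdot,\mathcal C),\omega\}$ therefore stays at least $\rho/2$. In particular, the preceding phase had $\rho_{\rm prev}\le2\rho$. At the start of the current phase, then,
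$$\|v-c^-\|\le\tfrac32\rho_{\rm prev}\le3\rho .$$
In the first phase this distance is zero. It follows that
$$\|c^+-c^-\|\le4\rho,\qquad \|v_{t-1}-c_{t-1}\|\le4\rho,\qquad \rho/2\le\|q_t-v_{t-1}\|\le2D .$$
Thus $\beta\le a_t\le2\ell/\rho$ and $\beta_t\le3\ell/\omega\le1$. Moreover,
$$\|z_t\|\le\ell+4\rho a_t+4\rho/T\le41\ell,$$
$$|z_t|_\infty\le2a_t+2/T\le20\ell/\rho\le\min\{\Gamma,W\beta_t\}.$$
Lemma 1 applies and gives $\|f_t\|\le\theta\ell$. By (6),
$$\Big\|v_t-v_{t-1}-\ell\,\frac{q_t-v_{t-1}}{\|q_t-v_{t-1}\|}\Big\|\le5\theta\ell, \tag{7}$$
so the step has length at most $2\ell$. Also by (6),
$$\operatorname{dist}(v_t,\operatorname{conv}\mathcal C)\le(1-\beta)D+\theta\ell\le D .$$
This completes the induction.

Let $S$ be the closure of the set of positions reached by all such walks. We have $J=O(L)$ and $m=O(\kappa L)$. Each input involves at most three codewords, and the anchor at most two. Together with $|v_t|_\infty\le1+(J+2)W$, this proves (i) for reachable points. It passes to the closure because a finite union of subspaces is closed. Equation (6) also gives
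$$|v_t-v_{t-1}|_\infty\le\beta_t(1+|v_{t-1}|_\infty)+(J+1)\Gamma\le\frac{CL\ell}{\theta\omega}. \tag{8}$$

For (ii), first let $v$ be reachable. Continue a walk ending at $v$ for $T'=\lceil E/\omega\rceil$ steps with target $q$, and put $s=T'\ell/E\in[s_0,2s_0]$. The position stays within $4s_0E$ of $v$. Hence $q$ remains an allowed target, and the unit vector pointing to it changes by at most $8s_0\le\theta$. Write the total displacement as $sd$. Summing (7) and (8) gives the two bounds on $d$. For a limit point $v$, take convergent subsequences of $s$ and $d$. ∎

### C. Proof of Theorem 1

Take $S$ from Lemma 2, and let $k$ be the bound on the number of codewords in (i). Put $\sigma=c\theta\omega/L$. Choose $c$ small enough that $\sigma|x-v|_\infty\le\omega$ for all $v\in S$, and $\sigma|d|_\infty\le E/8$ in (ii). Define the norm
$$N(a)=\|a\|_M+\sigma|a|_\infty .$$

*Concentration.* Fix $a,b$ with $N(a),N(b)\le1$. The independent variables $(u_i^\top a_i)(u_i^\top b_i)$ have $\psi_1$-norms at most $K_i=\Lambda|a_i||b_i|$. Since $M\succeq\frac12I$,
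$$\max_iK_i\le\Lambda/\sigma^2,\qquad \sum_iK_i^2\le2n\Lambda^2/\sigma^2 .$$
By Bernstein's inequality [13, Theorem 2.8.1], their centered sum exceeds $u$ in absolute value with probability at most $2\exp(-c\min\{u^2/\sum K_i^2,\ u/\max K_i\})$. Hence
$$\Pr\big(|\langle a,b\rangle_H-\langle a,b\rangle_M|>\tfrac1{32}\big)\le2e^{-cn\sigma^2/\Lambda^2}.$$

At most $2^{2kr}$ subspaces are spanned by $x$ and $2k$ codewords. In each, the unit ball of $N$ has a $\frac14$-net of at most $9^{2k+1}$ points. The norm of a bilinear form is at most twice its largest absolute value on pairs from this net. The assumption on $n$ gives $n\sigma^2\ge C\Lambda^2kr$. A union bound now shows that, with probability at least $1-e^{-r}$,
$$|\langle a,b\rangle_H-\langle a,b\rangle_M|\le\tfrac1{16}N(a)N(b) \tag{9}$$
whenever $a$ and $b$ lie in one of these subspaces. We work on this event. In particular, for $v\in S$,
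$$\big|F(v)-\|x-v\|_M^2\big|\le\tfrac18\big(\|x-v\|_M^2+\tau^2\big). \tag{10}$$

*One stage.* Let $v=v^{(t)}\in S$. For every $w$,
$$\begin{aligned}B|w-x^{(t+1)}|^2&=F(w)+B|(I-P)(w-v)|^2\\&=F(v)-2\langle x-v,w-v\rangle_H+B|w-v|^2 .\end{aligned}$$
Since $v^{(t+1)}$ minimizes this expression over $S$,
$$F(v^{(t+1)})\le F(v)-2\langle x-v,w-v\rangle_H+B|w-v|^2\qquad(w\in S). \tag{11}$$

Choose $q\in\mathcal C$ with $\|x-q\|_M=\delta$, and put $Z=\|q-v\|_M$. If $Z<8(\delta+\tau)$, then (11) with $w=v$ and (10) give $F(v^{(t+1)})\le C(\delta+\tau)^2$.

Otherwise $E=\|q-v\|$ satisfies $8\omega\le E\le Z$. Take $w=v+sd$ from Lemma 2. Both $x-v$ and $d$ are within $Z/8$ of $q-v$ in the $M$-norm, and both have $N$-norm at most $5Z/4$. By (9),
$$\langle x-v,d\rangle_H\ge\Big(1-\frac14-\frac1{64}-\frac{25}{256}\Big)Z^2\ge0.6Z^2,\qquad F(v)\le2Z^2 .$$
Also $|d|^2\le2\|d\|_M^2\le3Z^2$. Therefore (11) gives
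$$F(v^{(t+1)})\le F(v)-1.2sZ^2+3Bs^2Z^2\le F(v)-s_0Z^2\le(1-s_0/2)F(v).$$
This proves (2).

For any initialization, $v^{(1)}\in S$. Lemma 2(i) and (10) give $F(v^{(1)})\le CB^2$. After $CBL$ stages, (2) gives $F\le C(\delta+\tau)^2$. The error bound follows from (10) and $M\succeq\frac12I$. ∎

### D. A criterion for stalling

**Lemma 3.** *Let $S\subset[-A,A]^{nB}$, $x\in[-1,1]^{nB}$ and $v\in S$. Suppose that*
$$\frac2B\langle x-v,w-v\rangle_M\le\frac12|w-v|^2\qquad\text{for all }w\in S. \tag{12}$$
*If $n\ge8A^2(R(S,\varepsilon)+r)/\varepsilon^2$, then (1) stalls at $v$.*

*Proof.* Put $\zeta(w)=\langle(P-\mathbb EP)(x-v),w-v\rangle$. This is a centered average of $n$ independent variables in $[-4A^2,4A^2]$. By Hoeffding's inequality, it exceeds $2A\varepsilon$ with probability at most $e^{-n\varepsilon^2/(8A^2)}$. The function $\zeta$ is $2A$-Lipschitz. A union bound over a net gives $\zeta\le4A\varepsilon$ on $S$, with probability at least $1-e^{-r}$.

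Let $\Delta_t=|v^{(t)}-v|$. We have
$$x^{(t+1)}-v=P(x-v)+(I-P)(v^{(t)}-v).$$
Since $v^{(t+1)}$ is at least as close to $x^{(t+1)}$ as $v$ is,
$$\Delta_{t+1}^2\le2\langle x^{(t+1)}-v,\,v^{(t+1)}-v\rangle\le\tfrac12\Delta_{t+1}^2+8A\varepsilon+2\Delta_t\Delta_{t+1}.$$
Thus $\Delta_{t+1}\le4\Delta_t+4\sqrt{A\varepsilon}$. With $\Delta_0=0$, this gives (3). ∎

### E. Proof of Theorem 2

We project a scaled sum of about $\kappa$ codewords onto $S$. If $S$ has a short description, the projection is nearly uncorrelated with one of these codewords at almost every pixel. We then choose masks that make the projection stationary for a signal close to that codeword.

Put
$$p=\lfloor\kappa/7000\rfloor,\qquad \lambda=72p,\qquad \gamma=\delta^2/12 .$$
The hypotheses give
$$2p\,e^{-B/(128\lambda)}\le\gamma/8,\qquad \gamma\ge2^{2-B},\qquad (16\lambda\varepsilon)^2\le\gamma,\qquad \gamma n\ge2pr+2 .$$
We use the following Chernoff bound twice. Among $n$ independent events of probability at most $\gamma/8$, more than $\gamma n$ occur with probability at most $(e/8)^{\gamma n}\le2^{-\gamma n}$.

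*The codebook.* Draw $q^1,\dots,q^{2^r}$ independently and uniformly from $\{\pm1\}^{nB}$. With positive probability, they have both of the following properties.

(a) For every set $\mathcal J$ of $p$ indices, with $\xi=\sum_{j\in\mathcal J}q^j$, all but at most $\gamma n$ pixels satisfy
$$|\langle q^j_i,\xi_i\rangle-1|\le1/8\qquad\text{for all }j\in\mathcal J. \tag{13}$$

(b) For all sets $\mathcal T_1,\dots,\mathcal T_n\subset\{\pm1\}^B$ of density at most $\gamma/8$, fewer than $2^{2B}$ indices $j$ have $q_i^j\in\mathcal T_i$ at more than $\gamma n$ pixels.

Indeed, Hoeffding's inequality shows that (13) fails at a given pixel with probability at most $2pe^{-B/(128p)}\le\gamma/8$. So (a) fails with probability at most $2^{pr-\gamma n}\le1/4$. There are at most $2^{n2^B}$ choices of the sets in (b). So (b) fails with probability at most
$$2^{n2^B}\big(2^{r-\gamma n}\big)^{2^{2B}}\le2^{-n2^B}.$$
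Fix a codebook with both properties.

*The stalled point.* Let $S$ be given, and fix a smallest $\varepsilon$-net. For each net point $\hat v$, define
$$\mathcal T_i(\hat v)=\big\{a\in\{\pm1\}^B:\ |\langle\hat v_i,a\rangle|>|\hat v_i|/(8\sqrt\lambda)\big\}.$$
These sets have density at most $2e^{-B/(128\lambda)}\le\gamma/8$. By (b), $\hat v$ has a list of fewer than $2^{2B}\le2^{r/2}$ exceptional indices. A uniformly random set of $p$ indices lies in a given list with probability at most $2^{-pr/2}$. For small $c$ we have $R(S,\varepsilon)<pr/2$, so some set $\mathcal J$ of $p$ indices lies in no list.

Let $\xi=\sum_{j\in\mathcal J}q^j$, let $v$ be a point of $S$ nearest to $\xi/\lambda$, and put $G=\xi-\lambda v$. The nearest-point property gives
$$2\langle G,w-v\rangle\le\lambda|w-v|^2\qquad(w\in S). \tag{14}$$
Choose a net point $\hat v$ within $\varepsilon$ of $v$. Choose $j\in\mathcal J$ outside its list, and write $q=q^j$.

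*The signal.* Call pixel $i$ good if (13) holds, $q_i\notin\mathcal T_i(\hat v)$, and $|v_i-\hat v_i|\le1/(16\lambda)$. By Markov's inequality, the last condition fails on at most $\gamma n$ pixels. So at most $3\gamma n$ pixels are bad. Set
$$x_i=\begin{cases}q_i,&i\text{ good},\\ \xi_i/\lambda,&i\text{ bad}.\end{cases}$$
Then $x\in[-1,1]^{nB}$ and $|x-q|^2\le12\gamma=\delta^2$.

At a good pixel, put $\alpha=\sqrt\lambda\,|v_i|$. Summing (13) over $\mathcal J$ gives $|\xi_i|^2\le9p/8=\lambda/64$. Hence
$$\langle\xi_i,q_i\rangle\ge\frac78,\qquad |\langle\xi_i,v_i\rangle|\le\frac\alpha8,$$
and
$$\lambda|\langle v_i,q_i\rangle|\le\frac{\sqrt\lambda\,|\hat v_i|}8+\frac1{16}\le\frac{\alpha+1}8 .$$
If $|v_i|\ge2$, then $|q_i-v_i|\ge1$. Otherwise $|q_i-v_i|\ge1-|\langle v_i,q_i\rangle|\ge15/16$. At least three quarters of the pixels are good, so $|x-v|\ge3/4$.

*The masks.* At pixel $i$, put $d=x_i-v_i$ and $h=G_i-d/2$. At a good pixel, $|d|\le1+\alpha/8$, and the preceding bounds give
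$$\langle h,d\rangle\ge\frac78-\frac\alpha8-\frac{\alpha+1}8+\alpha^2-\frac12\Big(1+\frac\alpha8\Big)^2\ge\frac{1+\alpha^2}8 .$$
They also give
$$|h|^2\le\Big(\frac{\sqrt\lambda}8+\sqrt\lambda\,\alpha+\frac12+\frac\alpha{16}\Big)^2\le3\lambda(1+\alpha^2).$$
At a bad pixel, $h=(\lambda-\frac12)d$. Thus, whenever $d\ne0$, the matrix $hh^\top/(h^\top d)$ is positive semidefinite, and its nonzero eigenvalue is at most $24\lambda\le\kappa/4$. Define
$$M_i=\frac12I+\frac{hh^\top}{h^\top d}+\mu_i\Big(I-\frac{dd^\top}{d^\top d}\Big),$$
where $\mu_i\in[0,1]$ is chosen so that $\operatorname{tr}M_i=B$. If $d=0$, the pixel is bad and $G_i=0$, and we take $M_i=I$. In every case,
$$\tfrac12I\preceq M_i\preceq\tfrac\kappa2I,\qquad M_i(x_i-v_i)=G_i .$$

Independently at each pixel, draw $u_i$ from an orthonormal eigenbasis of $M_i$, with probabilities equal to the eigenvalues divided by $B$. Then $B\,\mathbb E[u_iu_i^\top]=M_i$. This law belongs to $\mathcal M(\frac12I,\kappa)$ and satisfies $M(x-v)=G$. Since $\lambda\le B/2$, (14) implies (12). Lemma 3 completes the proof. ∎

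### F. Proof of Theorem 3

Let $\bar w_j$ be the mean of $w$ over group $j$ and all frames. Draw $z$ uniformly from $[-\frac12,\frac12]^r$. For a fixed $w$, the probability that $|\bar w_j-z_j|\le6/B$ for at least $r/4$ indices is at most $2^r(12/B)^{r/4}$. By the bound on $R(S,\varepsilon)$, some $z$ avoids this event for every point of a smallest $\varepsilon$-net. Fix such a $z$.

Since $\varepsilon\le1/B$, the group means of a point of $S$ and of its net point differ by more than $2/B$ for at most $r/4$ indices. Hence every $w\in S$ has $|\bar w_j-z_j|>4/B$ for at least $r/2$ indices.

Let $\phi$ be a function with $\phi'(u)=\max\{-1,\min\{1,Bu/4\}\}$, and let $v$ minimize
$$\Psi(w)=\frac12|w|^2+\frac1r\sum_{j=1}^r\phi(\bar w_j-z_j)$$
over $S$. Define $x\in\mathcal Q$ by $\bar x_j=-\phi'(\bar v_j-z_j)$. If $|\bar v_j-z_j|>4/B$, then $\bar x_j=-\operatorname{sign}(\bar v_j-z_j)$, and so $|\bar x_j-\bar v_j|\ge1/2$. Therefore $|x-v|^2\ge1/8>1/9$.

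Since $\phi'$ is $B/4$-Lipschitz, every $w\in S$ satisfies
$$0\le\Psi(w)-\Psi(v)\le\langle v-x,w-v\rangle+\Big(\frac12+\frac B8\Big)|w-v|^2 .$$
For $M=I$ and $B\ge4$, this implies (12). Lemma 3 completes the proof. ∎

## VI. Conclusions

GAP-net can converge globally with its exact projection step and one shared denoiser, provided that the range of the denoiser is enlarged. For noiseless measurements and independent pixels, polylogarithmically many latent codes suffice when the mean projector is known and nondegenerate. If it is known only within a factor $\kappa$, the worst-case enlargement is linear in $\kappa$ up to logarithms, for large $\kappa\le B/\log^2B$.

For Gaussian masks at constant accuracy, a gap remains between the factors $\log B$ and $\log^2B$ in description length. We have not shown that projection onto the constructed set can be computed or learned efficiently. The lower bounds concern worst-case initialization and a shared nearest-point denoiser, and they do not restrict general stage-dependent networks.

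## References

[1] Z. Meng, S. Jalali and X. Yuan, "GAP-net for snapshot compressive imaging," arXiv:2012.08364, 2020.

[2] S. Jalali and X. Yuan, "Snapshot compressed sensing: Performance bounds and algorithms," *IEEE Trans. Inf. Theory*, 2019; arXiv:1808.03661.

[3] M. Zhao and S. Jalali, "Theoretical characterization of effect of masks in snapshot compressive imaging," arXiv:2501.06653, 2025.

[4] X. Yuan, Y. Liu, J. Suo and Q. Dai, "Plug-and-play algorithms for large-scale snapshot compressive imaging," *CVPR*, 2020; arXiv:2003.13654.

[5] V. Shah and C. Hegde, "Solving linear inverse problems using GAN priors: An algorithm with provable guarantees," *ICASSP*, 2018.

[6] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

[7] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

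[8] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," arXiv:2204.08274, 2022.

[9] J. Gu, Y. Shen and B. Zhou, "Image processing using multi-code GAN prior," *CVPR*, 2020.

[10] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, 1980.

[11] B. Chazelle and J. Matoušek, "On linear-time deterministic algorithms for optimization problems in fixed dimension," *J. Algorithms*, 1996.

[12] M. H. Overmars and J. van Leeuwen, "Worst-case optimal insertion and deletion methods for decomposable searching problems," *Inform. Process. Lett.*, 1981.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
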